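\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue]{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\Af}{\mathbf A}
\newcommand{\Bf}{\mathbf B}
\newcommand{\Cf}{\mathbf C}
\newcommand{\Df}{\mathbf D}
\newcommand{\Hf}{\mathbf H}
\newcommand{\If}{\mathbf I}
\newcommand{\Kf}{\mathbf K}
\newcommand{\Mf}{\mathbf M}
\newcommand{\Pf}{\mathbf P}
\newcommand{\Qf}{\mathbf Q}
\newcommand{\Uf}{\mathbf U}
\newcommand{\Oc}{\mathcal O}
\newcommand{\Dc}{\mathcal D}
\newcommand{\Lc}{\mathcal L}
\newcommand{\Nc}{\mathcal N}
\newcommand{\dd}{\mathfrak d}
\newcommand{\eps}{\varepsilon}
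\newcommand{\wh}{\widehat}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\title[Decay rate, cost and boundary uncertainty]{Decay rate, cost and boundary uncertainty in the feedback stabilization of a parabolic coupled system}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider two coupled heat equations with constant coefficients in a smooth bounded domain of any dimension, with one control supported away from the boundary. The position of the boundary is known only up to a layer of width $\eps$. We look for one linear stationary feedback that gives the decay rate $\omega$ on every such domain, with norm and overshoot at most $e^M$. For large $\omega$ and $\eps\le\omega^{-16}$, the least possible $M$ is shown to be of order
\[
\sqrt\omega+\frac{\omega}{\log(1/\eps)}.
\]
The lower bound follows from a rigidity property: two nested domains that are rapidly stabilized by the same feedback, at moderate cost, have almost the same heat trace. The upper bound is attained by an algebraic Riccati equation with a large weight on a thin boundary layer. As an application, we find the order of the least $M$ for a uniformly convex domain together with its polyhedral finite element approximation of mesh size $h$, for $\omega\le ch^{-1/8}$. At the usual cost $e^{C\sqrt\omega}$, the rate common to these two domains is at most of order $\log^2(1/h)$.
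\end{abstract}

\maketitle

\noindent\textbf{2020 MSC:} 35K40, 93D15, 93B35, 49N10, 65M60\\
\textbf{Keywords.} Parabolic coupled system, Rapid stabilization, Robustness, Algebraic Riccati equation, Heat trace

\section{Introduction}

\subsection{Model problem}
A feedback is designed on a model, and the geometry of the model is seldom exact. For instance, a triangulation replaces a curved domain by a polytope. This article determines how such an error affects the cost of a large decay rate.

Let $\Omega\subset\mathbb R^n$, $n\ge1$, be a bounded connected open set of class $C^\infty$, and let $\Oc$ be a non-empty open set with $\overline\Oc\subset\Omega$. For $r>0$, set
\[
\Omega_r:=\{x\in\Omega\mid \dist(x,\partial\Omega)>r\},\qquad \Sigma_r:=\Omega\setminus\Omega_r .
\]
Fix $r_0>0$ so small that $\overline\Oc\subset\Omega_{2r_0}$ and that $\Sigma_{2r_0}$ lies in a tubular neighbourhood of $\partial\Omega$. For $0<\eps\le r_0$, the class of possible domains is
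\[
\Dc_\eps:=\{G\text{ open}\mid \Omega_\eps\subset G\subset\Omega\}.
\]
No regularity is required of $G$. On $G\in\Dc_{r_0}$, consider the system studied by Akram, Mitra, Nataraj and Ramaswamy \cite{AMNR}:
\begin{equation}\label{eq:model}
\begin{aligned}
&y_t-\eta_0\Delta y+\nu_0y+\eta_1z=u\chi_\Oc &&\text{in }G\times(0,\infty),\\
&z_t-\beta_0\Delta z+(\kappa+\nu_0)z-y=0 &&\text{in }G\times(0,\infty),\\
&y=z=0 &&\text{on }\partial G\times(0,\infty),
\end{aligned}
\end{equation}
where $\eta_0,\beta_0,\kappa>0$ and $\eta_1,\nu_0\in\mathbb R$.

Let $\Hf:=L^2(\Omega)^2$ and $\Uf:=L^2(\Oc)$. Extension by zero identifies $\Hf_G:=L^2(G)^2$ with a subspace of $\Hf$. For $Y=(y,z)$, system \eqref{eq:model} reads $Y'=\Af_GY+\Bf u$, where
\[
\Af_G:=\Df\Delta_G+\Cf,\quad
\Df:=\begin{pmatrix}\eta_0&0\\0&\beta_0\end{pmatrix},\quad
\Cf:=\begin{pmatrix}-\nu_0&-\eta_1\\1&-\kappa-\nu_0\end{pmatrix},\quad
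\Bf u:=\begin{pmatrix}u\chi_\Oc\\0\end{pmatrix},
\]
and $\Delta_G$ is the Dirichlet Laplacian with form domain $H^1_0(G)$. We write $\Af:=\Af_\Omega$. A \emph{feedback} always means an operator $\Kf\in\Lc(\Hf,\Uf)$. The closed loop operator $\Af_{G,\Kf}:=\Af_G+\Bf\Kf|_{\Hf_G}$ has compact resolvent and generates an analytic semigroup on $\Hf_G$.

\begin{Definition}[rate and cost]
A feedback $\Kf$ has \emph{rate $\omega$ and cost $e^M$ on $G$} if
\[
\|\Kf\|\le e^M\quad\text{and}\quad\|e^{t\Af_{G,\Kf}}\|\le e^Me^{-\omega t}\text{ for all }t\ge0 .
\]
We denote by $M_*(\omega,\eps)$ the infimum of all $M$ for which a single feedback has rate $\omega$ and cost $e^M$ on every $G\in\Dc_\eps$.
\end{Definition}

\subsection{Literature survey}
In \cite{AMNR}, system \eqref{eq:model} is stabilized at any fixed rate by a Riccati feedback. Following the theory of Lasiecka and Triggiani \cite{LT}, the authors also prove that the finite element Riccati feedback converges, and that it stabilizes the continuous system once the mesh is fine enough. How the required accuracy depends on the rate is not determined there.

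For the heat equation on a known domain, Xiang \cite{X} constructed feedbacks with rate $\omega$ and cost $e^{C\sqrt\omega}$. Xiang, Xiao and Zhang \cite{XXZ} obtained this cost for non-self-adjoint equations by means of a Riccati equation. They also recall the usual robustness estimate, by which a bounded perturbation of size $\eps$ is harmless if $\eps e^M$ is small compared with $\omega$. That estimate is only sufficient, and it deteriorates as the cost grows. L\"u and Wang \cite{LW} proved Carleman estimates for finite element schemes with a parameter as large as a negative power of $h$, and used them to control the discrete system. Open loop controls that are insensitive to domain variations are studied in \cite{ELP}.

It is a classical principle of control theory that unstable modes restrict robustness, through Bode and Poisson integrals \cite{FL,St}. In a flow model, Lauga and Bewley \cite{LB} found that the authority of a localized actuator over some unstable modes becomes exponentially small as their number increases. We do not know of an earlier two-sided estimate relating rate, cost and geometric error, even for the scalar heat equation.

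\subsection{Methodology and Contributions}
We prove that, for large $\omega$ and $\eps\le\omega^{-16}$,
\[
M_*(\omega,\eps)\asymp\sqrt\omega+\frac{\omega}{\log(1/\eps)} .
\]
Thus every feedback of cost $e^{C\sqrt\omega}$, including the Riccati feedback of \cite{AMNR}, loses its rate under a displacement of the boundary of size $e^{-c\sqrt\omega}$. On the other hand, the tolerance can be \emph{increased} by accepting a larger cost, although the usual estimate suggests the opposite.

The lower bound uses the fact that, for times $t\lesssim1/M$, the heat produced in $\Oc$ has not yet felt the boundary, even after amplification by a fixed power of $e^M$. This is Kac's principle \cite{Kac}, applied to the control operator. We turn it into an estimate for a perturbation determinant whose zeros and poles are the open loop eigenvalues of the two domains. A contour integral, in the spirit of \cite{FL}, then shows that the two heat traces agree up to $e^{-c\omega/M}$ times a power of $M$. For nested domains, all terms in their difference have the same sign.

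The upper bound uses the fact that the weight of Fursikov and Imanuvilov \cite{FI} is constant and extremal on $\partial\Omega$. This gives null controls in time $T$, of cost $e^{C/T}$, whose trajectories stay polynomially bounded near the boundary. A weighted Riccati equation passes this property on to a stationary feedback. The boundary error then acts only where the state is not exponentially amplified.

\subsection{Organisation}
Section \ref{sec:main} contains the statements. Section \ref{sec:cont} collects estimates for the open loop dynamics. The rigidity property is proved in Section \ref{sec:pert}, and the robust feedback is constructed in Section \ref{sec:ric}. The two are combined in Section \ref{sec:cost}.

\subsection{Notations}
All spaces are complex. We write $\langle\cdot,\cdot\rangle$ for $L^2$ inner products, and $\|\cdot\|$ for $L^2$ norms and operator norms. The norm of $L^2(E)$ is $\|\cdot\|_E$, and $\|Y\|_{-1}:=\|(-\Delta_\Omega)^{-1/2}Y\|$. The eigenvalues of $-\Delta_G$ are $\lambda_1(G)\le\lambda_2(G)\le\cdots$, and $s_j(\cdot)$ is the $j$-th singular value. Eigenvalues are always repeated according to algebraic multiplicity. Set
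\[
\alpha_0:=\min\{\eta_0,\beta_0\},\qquad c_0:=\|\Cf\|,\qquad S_G(t):=e^{t\Af_G},\qquad R_G(s):=(s-\Af_G)^{-1}.
\]
The last two operators are extended by zero on $\Hf_G^\perp$. Unless stated otherwise, the positive constants $c$, $C$ and $\omega_0$ depend only on $\Omega$, $\Oc$, $r_0$ and the coefficients, and $\omega_0$ is taken as large as needed.

\section{Main results}\label{sec:main}
The first theorem applies to every feedback, whatever its rank or construction. On one of the two domains, only the location of the spectrum is assumed. The proof is in Section \ref{sec:pert}.

\begin{Theorem}[rigidity under a common feedback]\label{th:rigid}
Let $\omega\ge\omega_0$ and $M\ge\sqrt\omega$. Let $G\subset G'$ belong to $\Dc_{r_0}$, and let $\Kf$ have rate $\omega$ and cost $e^M$ on one of these two domains.
\begin{itemize}
\item[(a)] If the closed loop operator on the other domain has no eigenvalue with real part greater than $-\omega$, then
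\[
0\le\lambda_1(G)-\lambda_1(G')\le CM^{n+5}e^{-c\omega/M}.
\]
\item[(b)] There is a constant $C_1$ with the following property. Suppose that $G'=\Omega$, that $\delta:=|\Omega\setminus G|>0$, and that
\[
\omega_1:=C_1M\log(M+1/\delta)\le\omega .
\]
Then the closed loop operator on the other domain has an eigenvalue with real part greater than $-\omega_1$.
\end{itemize}
\end{Theorem}

The next theorem, proved in Section \ref{sec:ric}, gives the matching design. Its Riccati equation differs from the one in \cite{AMNR} by the size of the shift and by a weight on a boundary layer.

\begin{Theorem}[robust Riccati feedback]\label{th:robust}
There is a constant $b>0$ with the following property. Let $\omega\ge\omega_0$ and $0<\eps\le\omega^{-16}$, and set
\begin{equation}\label{eq:T}
T:=\min\Big\{\frac1{\sqrt\omega},\frac{\log(1/\eps)}{32\,\omega}\Big\},\qquad
\Qf:=\big(1+e^{2b/T}\chi_{\Sigma_T}\big)\If .
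\end{equation}
\begin{itemize}
\item[(a)] The algebraic Riccati equation
\begin{equation}\label{eq:ARE}
(\Af+2\omega\If)^*\Pf+\Pf(\Af+2\omega\If)-\Pf\Bf\Bf^*\Pf+\Qf=0,\qquad\Pf=\Pf^*\ge0,
\end{equation}
has a unique solution $\Pf\in\Lc(\Hf)$.
\item[(b)] The feedback $\Kf:=-\Bf^*\Pf$ has rate $\omega$ and cost $e^{C/T}$ on every $G\in\Dc_\eps$. So does every feedback $\Kf'$ with $\|\Kf'-\Kf\|\le e^{-C/T}$.
\end{itemize}
\end{Theorem}

By the last assertion, any norm convergent numerical approximation of $\Kf$ eventually has the same robustness. The remaining two theorems are proved in Section \ref{sec:cost}.

\begin{Theorem}[optimal cost]\label{th:law}
For $\omega\ge\omega_0$ and $0<\eps\le\omega^{-16}$,
\[
c\Big(\sqrt\omega+\frac\omega{\log(1/\eps)}\Big)\le M_*(\omega,\eps)\le C\Big(\sqrt\omega+\frac\omega{\log(1/\eps)}\Big).
\]
The lower bound already holds if the feedback is only required to work on the two smooth domains $\Omega$ and $\Omega_\eps$.
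\end{Theorem}

For the application to triangulations, let $n\ge2$ and assume that $\Omega$ is uniformly convex, that is, convex with positive principal curvatures. Let $\Omega_h$ be an open polytope such that, for a fixed $C_0\ge1$,
\begin{equation}\label{eq:poly}
\Omega_{C_0h^2}\subset\Omega_h\subset\Omega\quad\text{and $\Omega_h$ has at most $C_0h^{-n}$ vertices.}
\end{equation}
The subscript $h$ alone is reserved for this polytope. Condition \eqref{eq:poly} describes the usual inscribed quasi-uniform triangulations of size $h$; see \cite[Chapter 1]{Th}.

\begin{Theorem}[triangulated domains]\label{th:mesh}
Let $\Omega$ be uniformly convex, $n\ge2$, let \eqref{eq:poly} hold, and let $\omega_0\le\omega\le(C_0h^2)^{-1/16}$. The following hold, with constants that also depend on $C_0$.
\begin{itemize}
\item[(a)] The infimum of all $M$ for which one feedback has rate $\omega$ and cost $e^M$ on both $\Omega$ and $\Omega_h$ lies between two positive constant multiples of $\sqrt\omega+\omega/\log(1/h)$.
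\item[(b)] For each $L\ge1$ there is $C_L$ such that, if $\omega\ge4C_L^2\log^2(1/h)$, then every feedback with rate $\omega$ and cost $e^{L\sqrt\omega}$ on one of $\Omega$, $\Omega_h$ has on the other a closed loop eigenvalue $\mu$ with
\[
\Re\mu>-C_L\sqrt\omega\,\log(1/h)\ge-\omega/2 .
\]
\end{itemize}
\end{Theorem}

A procedure that sees the geometry only through the triangulation returns the same feedback for $\Omega$ and for $\Omega_h$. Theorem \ref{th:mesh} therefore limits what any such procedure can guarantee.

\begin{Remark}[on the hypotheses]
(i) The exponent $16$ is not optimized, but some polynomial restriction is necessary. Indeed, let $G$ be the union of $\Omega_\eps$ and a separate ball of radius $\eps/4$ in $\Sigma_\eps$. The solution in the ball is not controlled, so $M_*(\omega,\eps)=\infty$ for $\omega>C\eps^{-2}$.

(ii) The lower bounds concern linear stationary feedbacks, and stationarity matters for Theorem \ref{th:rigid}. Given two smooth connected domains, apply a null control for the first and then, starting from the state reached, a null control for the second. By Proposition \ref{pr:layer}, this time-dependent strategy brings either system to rest at time $2/\sqrt\omega$, with controls of $L^2$ norm at most $e^{C\sqrt\omega}\|Y(0)\|$, where $C$ depends on the two domains.

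(iii) The polynomial tolerance in Theorem \ref{th:robust} concerns errors in the position of the boundary. No such tolerance is claimed for errors in the interior.
\end{Remark}

\section{Continuous dynamics}\label{sec:cont}
Throughout this section, $G\in\Dc_{r_0}$, and the constants do not depend on $G$.

\subsection{Spectral analysis}
In an eigenbasis of $\Delta_G$, the operator $\Af_G$ is the orthogonal sum of the matrices $\Mf(\lambda_k(G))$, where $\Mf(\lambda):=\Cf-\lambda\Df$. Domain monotonicity, Weyl's law and the numerical range of $\Mf(\lambda)$ give
\begin{equation}\label{eq:basic}
\lambda_k(G)\ge ck^{2/n},\qquad\lambda_1(G)\le\lambda_1(\Omega_{r_0}),\qquad\|e^{t\Mf(\lambda)}\|\le e^{t(c_0-\alpha_0\lambda)} .
\end{equation}
Define the heat trace by
\[
\Theta_G(t):=\sum_{\mu\in\sigma(\Af_G)}e^{t\mu}=\sum_{k\ge1}\tr e^{t\Mf(\lambda_k(G))}.
\]

\begin{Lemma}[spectral estimates]\label{lem:spec}
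Let $0<t\le1$ and $\omega\ge1$.
\begin{itemize}
\item[(a)] We have $s_j(S_G(t))\le Ce^{-ctj^{2/n}}$ and $\sum_{\mu\in\sigma(\Af_G)}e^{t\Re\mu}\le Ct^{-n/2}$. At most $C\omega^{n/2}$ eigenvalues of $\Af_G$ satisfy $\Re\mu\ge-\omega$.
\item[(b)] If $\Re s\ge-\omega$ and $\dist(s,\sigma(\Af_G))\ge\gamma$ with $0<\gamma\le1$, then $\|R_G(s)\|\le C\omega\gamma^{-2}$.
\item[(c)] There is $t_1>0$ such that, for $G\subset G'$ in $\Dc_{r_0}$ and $0<t\le t_1$,
\[
\Theta_{G'}(t)-\Theta_G(t)\ge ct\big(\lambda_1(G)-\lambda_1(G')\big).
\]
\item[(d)] We have $\lambda_1(G)-\lambda_1(\Omega)\ge c\,|\Omega\setminus G|^3$.
\end{itemize}
\end{Lemma}

\begin{proof}
(a) This follows from \eqref{eq:basic}, since the eigenvalues of $\Mf(\lambda)$ have real part at most $c_0-\alpha_0\lambda$.

(b) If $\alpha_0\lambda\ge\omega+c_0+1$, or if $|s|\ge\|\Mf(\lambda)\|+1$, then $\|(s-\Mf(\lambda))^{-1}\|\le1$. For the remaining blocks, the adjugate of $s-\Mf(\lambda)$ has norm at most $C\omega$, and its determinant has modulus at least $\gamma^2$.

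(c) The Dyson series gives $\|e^{t\Mf(\lambda)}-e^{-t\lambda\Df}\|\le(e^{c_0t}-1)e^{-t\alpha_0\lambda}$. Also $\tr(\Df e^{-t\lambda\Df})\ge\alpha_0e^{-t\alpha_0\lambda}$. The matrices are real. Hence, for small $t_1$, all $t\le t_1$ and all $\lambda\ge0$,
\[
-\partial_\lambda\tr e^{t\Mf(\lambda)}=t\tr\big(\Df e^{t\Mf(\lambda)}\big)\ge\tfrac12\alpha_0te^{-t\alpha_0\lambda}.
\]
Since $\lambda_k(G')\le\lambda_k(G)$, each index $k$ contributes a non-negative amount to $\Theta_{G'}-\Theta_G$. Keep the contribution of $k=1$ and use \eqref{eq:basic}.

(d) Let $\phi$ and $v$ be normalized first eigenfunctions on $\Omega$ and on $G$, with $\phi>0$. Since $|\langle v,\phi\rangle|^2\le1-\|\phi\|^2_{\Omega\setminus G}$,
\[
\lambda_1(G)=\|\nabla v\|^2\ge\lambda_1(\Omega)+\big(\lambda_2(\Omega)-\lambda_1(\Omega)\big)\|\phi\|_{\Omega\setminus G}^2 .
\]
The spectral gap is positive because $\Omega$ is connected. Hopf's lemma gives $\phi\ge c\dist(\cdot,\partial\Omega)$. As $|\Sigma_r|\le Cr$, at least half of $\Omega\setminus G$ lies at distance at least $c|\Omega\setminus G|$ from $\partial\Omega$. This proves (d).
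\end{proof}

\subsection{Short time estimates}
The proof of the next lemma is the Davies--Gaffney weighted energy argument; see \cite{Da}.

\begin{Lemma}[the control does not feel the boundary]\label{lem:local}
There is $a>0$ such that, for $0<t\le1$,
\[
\|\chi_{\Sigma_{2r_0}}S_\Omega(t)\Bf\|+\|(S_G(t)-S_\Omega(t))\Bf\|\le Ce^{-a/t}.
\]
\end{Lemma}

\begin{proof}
Let $Y(t)=S_\Omega(t)\Bf u$, $\varphi:=\dist(\cdot,\Oc)$ and $d_1:=\dist(\Oc,\Sigma_{2r_0})>0$. For $\gamma>0$, test the equation with $e^{2\gamma\varphi}Y$ to obtain
\[
\frac d{dt}\|e^{\gamma\varphi}Y\|^2+\alpha_0\|e^{\gamma\varphi}\nabla Y\|^2\le C_2(1+\gamma^2)\|e^{\gamma\varphi}Y\|^2,\qquad\|e^{\gamma\varphi}Y(0)\|=\|u\|.
\]
For fixed $t$, choose $\gamma=d_1/(C_2t)$. With $2a:=d_1^2/C_2$, Gronwall's inequality gives
\[
\sup_{t'\le t}\|Y(t')\|^2_{\Sigma_{2r_0}}+\int_0^t\|\nabla Y(t')\|^2_{\Sigma_{2r_0}}\,dt'\le Ce^{-2a/t}\|u\|^2 .
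\]
Let $\zeta\in C_c^\infty(\Omega_{r_0})$ be equal to $1$ on $\Omega_{2r_0}$. Then $\zeta Y$ solves the system on $G$, with initial value $\Bf u$ and source $-\Df(2\nabla\zeta\cdot\nabla Y+Y\Delta\zeta)$. This source and $(1-\zeta)Y$ vanish outside $\Sigma_{2r_0}$. Duhamel's formula concludes the proof.
\end{proof}

The following consequence is proved in the same way as the classical lower bound for the cost of fast null controls; compare \cite{Mi}.

\begin{Lemma}[cost on a known domain]\label{lem:sqrt}
If $\Kf$ has rate $\omega\ge\omega_0$ and cost $e^M$ on $\Omega$, then $M\ge c\sqrt\omega$.
\end{Lemma}

\begin{proof}
Fix a unit vector $\Psi\in\Hf$ supported in $\Sigma_{2r_0}$, and fix $t_2\le1$ such that $|\langle S_\Omega(t)\Psi,\Psi\rangle|\ge1/2$ for $t\le t_2$. By Duhamel's formula and Lemma \ref{lem:local},
\[
e^{M-\omega t}\ge|\langle e^{t\Af_{\Omega,\Kf}}\Psi,\Psi\rangle|\ge\tfrac12-Ce^{2M-a/t},\qquad0<t\le t_2 .
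\]
Note that $M\ge0$. Let $M':=M+C'$ with a large constant $C'$, and take $t=a/(3M')$. The right hand side is then at least $1/4$. Hence $a\omega/(3M')\le M+\log4\le M'$, and the claim follows for large $\omega$.
\end{proof}

\section{Feedback operator and perturbation results}\label{sec:pert}
In this section, we prove Theorem \ref{th:rigid}. Part (a) is a consequence of the next proposition, in which the domains need not be nested.

\begin{Proposition}[comparison of heat traces]\label{pr:trace}
Let $\omega\ge\omega_0$, $M\ge\sqrt\omega$ and $G_1,G_2\in\Dc_{r_0}$. Suppose that $\Kf$ has rate $\omega$ and cost $e^M$ on $G_1$, and that $\Af_{G_2,\Kf}$ has no eigenvalue with real part greater than $-\omega$. Let $t_0:=\min\{1,a/5\}/M$, and let $k\ge0$ be the symmetric hat function with support $[t_0/4,3t_0/4]$ and integral $1$. Then
\[
\Big|\int k(t)\big(\Theta_{G_2}(t)-\Theta_{G_1}(t)\big)\,dt\Big|\le CM^{n+4}e^{-\omega t_0/16}.
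\]
\end{Proposition}

\begin{proof}
Write $\Af_i$, $S_i$ and $R_i$ for the operators on $G_i$. Note that $\omega t_0\le M$ and $a/t_0\ge5M$, and that $M$ is large because $\omega_0$ is large. The proof has four steps.

\medskip\noindent\textbf{Step 1. Reduction to finitely many controls.}
On the half-plane $\Re s\ge-3\omega/4$, the two resolvents $(s-\Af_{G_i,\Kf})^{-1}$ exist, are compact, depend continuously on $s$, and tend to $0$ as $|s|\to\infty$. They therefore form a relatively compact set of compact operators. For $i=1$, their norm is at most $4e^M/\omega\le e^M/2$.

Let $\pi_j$ be orthogonal projections of finite rank in $\Uf$ that converge strongly to the identity. Then
\[
\sup_{\Re s\ge-3\omega/4}\|(s-\Af_{G_i,\Kf})^{-1}\Bf(I-\pi_j)\Kf\|\longrightarrow0,\qquad i=1,2.
\]
For large $j$, replace $\Kf$ by $\pi_j\Kf$ and $\Uf$ by $\pi_j\Uf$. By a Neumann series, we may thus assume that $\dim\Uf<\infty$, that neither closed loop operator has spectrum in $\Re s\ge-3\omega/4$, and that
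\begin{equation}\label{eq:res1}
\|\Kf\|\le e^M,\qquad\|(s-\Af_{G_1,\Kf})^{-1}\|\le e^M\quad\text{for }\Re s\ge-3\omega/4 .
\end{equation}
No constant below depends on $\dim\Uf$.

\medskip\noindent\textbf{Step 2. A perturbation determinant.}
For $\Re s>-3\omega/4$, let $D_i(s):=I-\Kf R_i(s)\Bf$, and let $m_i(s)\ge0$ be the multiplicity of $s$ as an eigenvalue of $\Af_i$. We use the Weinstein--Aronszajn formula \cite[Theorem IV.6.2]{Kato}. It states that the order of the meromorphic function $\det D_i$ at $s$ is the multiplicity of $s$ for $\Af_{G_i,\Kf}$ minus its multiplicity for $\Af_i$. Here this order is $-m_i(s)$. Moreover,
\[
D_1(s)^{-1}=I+\Kf(s-\Af_{G_1,\Kf})^{-1}\Bf
\]
is holomorphic, and its norm is at most $2e^{2M}$ by \eqref{eq:res1}.

Split the Laplace transforms at time $t_0$. This gives $(R_2(s)-R_1(s))\Bf=E_0(s)+E_1(s)$, where
\[
E_0(s):=\int_0^{t_0}e^{-st}(S_2(t)-S_1(t))\Bf\,dt,\qquad
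E_1(s):=e^{-st_0}\big(S_2(t_0)R_2(s)-S_1(t_0)R_1(s)\big)\Bf .
\]
The function $X_0:=D_1^{-1}\Kf E_0$ is holomorphic, and Lemma \ref{lem:local} gives
\[
\|X_0(s)\|\le Ce^{3M+\omega t_0-a/t_0}\le Ce^{-M}\le\tfrac12 .
\]
Set $X_1:=(I-X_0)^{-1}D_1^{-1}\Kf E_1$, so that $D_2=D_1(I-X_0)(I-X_1)$. Since $\det(I-X_0)$ has neither zeros nor poles,
\begin{equation}\label{eq:order}
\dd:=\det(I-X_1)\ \text{ has order }m_1(s)-m_2(s)\text{ at every $s$ with }\Re s>-3\omega/4 .
\end{equation}
Also, $\dd(s)\to1$ as $|s|\to\infty$ in this half-plane. By Lemma \ref{lem:spec}(a),
\begin{equation}\label{eq:sv}
s_j(X_1(s))\le Ce^{3M-t_0\Re s}\big(\|R_1(s)\|+\|R_2(s)\|\big)e^{-ct_0j^{2/n}} .
\end{equation}

The two open loop operators have together $N\le CM^n$ eigenvalues in $\Re s\ge-\omega$. Choose $\omega'\in[\omega/2,2\omega/3]$ such that the line $\Re s=-\omega'$ is at distance at least $cM^{-n}$ from both spectra. On this line, \eqref{eq:sv} and Lemma \ref{lem:spec}(b) give $s_j(X_1)\le\exp(5M-ct_0j^{2/n})$. At most $CM^n$ indices satisfy $ct_0j^{2/n}\le10M$, and the remaining singular values have sum at most $CM^{n/2}$. Hence
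\begin{equation}\label{eq:left}
\log|\dd(s)|\le\sum_j\log\big(1+s_j(X_1(s))\big)\le C_3M^{n+1}\qquad\text{for }\Re s=-\omega' .
\end{equation}

Let $\sigma_0:=6M/t_0$, so that $6\omega\le\sigma_0\le CM^2$. For $\Re s\ge\sigma_0-1$ we have $\|R_i(s)\|\le1$, and therefore $\sum_js_j(X_1(s))\le e^{4M-t_0\Re s}$. Use the inequality $|\det(I-X)-1|\le\exp(\sum_js_j(X))-1$ and Cauchy's estimate to obtain
\begin{equation}\label{eq:right}
|\dd(s)-1|\le\tfrac12\quad\text{and}\quad|\dd'(s)/\dd(s)|\le Ce^{4M-t_0\Re s}\qquad\text{for }\Re s\ge\sigma_0 .
\end{equation}

\medskip\noindent\textbf{Step 3. Removal of the zeros and poles.}
Let $\mathcal Z_i$ be the list of eigenvalues of $\Af_i$ in $\Re s>-\omega'$. Let $\mu^*:=-2\omega'-\overline\mu$ be the reflection of $\mu$ in the line $\Re s=-\omega'$. Set
\[
b_i(s):=\prod_{\mu\in\mathcal Z_i}\frac{s-\mu}{s-\mu^*},\qquad f:=\dd\,\frac{b_2}{b_1}.
\]
By \eqref{eq:order}, $f$ is holomorphic and has no zeros in $\Re s\ge-\omega'$, and it tends to $1$ at infinity. Since $|b_i|=1$ on the boundary line, \eqref{eq:left} and the maximum principle show that
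\[
v:=C_3M^{n+1}-\log|f|
\]
is a non-negative harmonic function in this half-plane.

On $\Re s=\sigma_0$, each factor of $b_i$ has modulus between $1/2$ and $1$. By \eqref{eq:right}, $|f|\ge2^{-N-1}$ there, so $v\le CM^{n+1}$ there. Harnack's inequality in a half-plane reads $|\nabla v(s)|\le v(s)/(\Re s+\omega')$. Integration along horizontal lines gives
\[
v(s)\le CM^{n+1}\frac{\sigma_0+\omega'}{\Re s+\omega'}\qquad\text{for }-\omega'<\Re s\le\sigma_0 .
\]
A second use of Harnack's inequality yields
\begin{equation}\label{eq:logder}
|f'(s)/f(s)|=|\nabla v(s)|\le CM^{n+3}\qquad\text{for }-\omega/4\le\Re s\le\sigma_0 .
\end{equation}

\medskip\noindent\textbf{Step 4. A contour integral.}
The entire function
\[
\psi(s):=\int k(t)e^{ts}\,dt=e^{st_0/2}\Big(\frac{\sinh(st_0/8)}{st_0/8}\Big)^2
\]
satisfies
\begin{equation}\label{eq:psi}
|\psi(s)|\le C(1+t_0|s|)^{-2}\max\{e^{t_0\Re s/4},e^{3t_0\Re s/4}\}.
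\end{equation}
Consider integrals over the line $\Re s=\sigma_0$. The integral of $\psi\,\dd'/\dd$ vanishes: move the line to $+\infty$, and use \eqref{eq:right} and \eqref{eq:psi}. If $\Re\mu<\sigma_0$, the integral of $\psi(s)/(s-\mu)$ equals $2\pi i\psi(\mu)$: move the line to $-\infty$. Consequently,
\[
\sum_{\mu\in\mathcal Z_2}\big(\psi(\mu)-\psi(\mu^*)\big)-\sum_{\mu\in\mathcal Z_1}\big(\psi(\mu)-\psi(\mu^*)\big)
=\frac1{2\pi i}\int_{\Re s=\sigma_0}\psi\frac{f'}f\,ds
=\frac1{2\pi i}\int_{\Re s=-\omega/4}\psi\frac{f'}f\,ds .
\]
By \eqref{eq:logder} and \eqref{eq:psi}, the last expression has modulus at most $CM^{n+4}e^{-\omega t_0/16}$. The terms $\psi(\mu^*)$ contribute at most $CNe^{-\omega t_0/8}$. For the eigenvalues outside $\mathcal Z_i$, Lemma \ref{lem:spec}(a) gives
\[
\sum_{\mu\in\sigma(\Af_i)\setminus\mathcal Z_i}|\psi(\mu)|\le Ce^{-\omega't_0/8}\sum_{\mu\in\sigma(\Af_i)}e^{t_0\Re\mu/8}\le CM^{n/2}e^{-\omega t_0/16}.
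\]
Since $\sum_{\mu\in\sigma(\Af_i)}\psi(\mu)=\int k\,\Theta_{G_i}\,dt$, the proof is complete.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:rigid}]
(a) Since $t_0\le t_1$, Lemma \ref{lem:spec}(c) gives
\[
\int k\,(\Theta_{G'}-\Theta_G)\,dt\ge ct_0\big(\lambda_1(G)-\lambda_1(G')\big).
\]
Combine this with Proposition \ref{pr:trace}.

(b) Take $C_1$ so large that $\omega_1\ge\omega_0$. A feedback with rate $\omega$ also has rate $\omega_1$, at the same cost, and $M\ge\sqrt{\omega_1}$. If the conclusion were false, part (a) with $\omega_1$ in place of $\omega$, together with Lemma \ref{lem:spec}(d), would give
\[
c\delta^3\le CM^{n+5}(M+1/\delta)^{-cC_1}.
\]
Since $M+1/\delta\ge2$, this is impossible for large $C_1$.
\end{proof}

\section{Robust stabilization and the weighted Riccati equation}\label{sec:ric}

\subsection{Null controls with moderate states near the boundary}
Fix a non-empty open set $\Oc_0$ with $\overline{\Oc_0}\subset\Oc$. We use the Carleman estimate of Fursikov and Imanuvilov \cite{FI}, with the dependence on $T$ given in \cite[Lemma 1.3]{FCG}. The form below is obtained by fixing the two large parameters there. The diffusion coefficient is handled by rescaling time.

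\begin{Lemma}[Carleman estimate \cite{FI,FCG}]\label{lem:FI}
There exist $s_0>0$ and a positive function $g\in C^2(\overline\Omega)$, equal on $\partial\Omega$ to its maximum $g_*$, with the following property. For $0<T\le1$, set
\[
\tau(t):=\frac{s_0T}{t(T-t)},\qquad\rho(x,t):=e^{-\tau(t)g(x)} .
\]
Then, for $\eta\in\{\eta_0,\beta_0\}$ and every $q$ in $\mathcal X:=H^1(0,T;L^2(\Omega))\cap L^2(0,T;H^2(\Omega)\cap H_0^1(\Omega))$,
\begin{align*}
I(q)&:=\iint\rho^2\big(\tau^{-1}(|q_t|^2+|\Delta q|^2)+\tau|\nabla q|^2+\tau^3|q|^2\big)\\
&\le C\iint\rho^2|q_t+\eta\Delta q|^2+C\iint\chi_{\Oc_0}\rho^2\tau^3|q|^2 .
\end{align*}
The integrals are over $\Omega\times(0,T)$, and $C$ does not depend on $T$.
\end{Lemma}

Set $b:=4s_0g_*$ and $\Gamma:=e^{b/T}$. In this subsection, norms of functions of $(x,t)$ are also integrated over $(0,T)$.

\begin{Proposition}[control with a boundary layer estimate]\label{pr:layer}
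There is $T_0>0$ such that, for $0<T\le T_0$ and $Y_0\in\Hf$, some $u\in L^2(0,T;\Uf)$ steers the solution of $Y'=\Af Y+\Bf u$ from $Y(0)=Y_0$ to $Y(T)=0$, with
\[
\Gamma\|\chi_{\Sigma_T}Y\|+\|Y\|+\|u\|\le C\,\Gamma\,T^{-3/2}\|Y_0\|_{-1}.
\]
\end{Proposition}

\begin{proof}
\textbf{Step 1. Observation of one component.}
The elimination of the second component is a standard device; see \cite{dT}. Let $\Phi=(p,q)\in\mathcal X^2$ and $F=(F_1,F_2):=-\Phi_t-\Af^*\Phi$. We have $\tau\ge\tau_*:=4s_0/T$. So, for small $T_0$, the terms of order zero can be absorbed in Lemma \ref{lem:FI}, and
\[
I(p)+I(q)\le C\|\rho F\|^2+C\iint\chi_{\Oc_0}\rho^2\tau^3(|p|^2+|q|^2).
\]
Let $0\le\zeta\in C_c^\infty(\Oc)$ be equal to $1$ on $\Oc_0$, and set $w:=\zeta\rho^2\tau^3$. The first equation reads $q=-p_t-\eta_0\Delta p+\nu_0p-F_1$. An integration by parts gives
\[
\iint w|q|^2=\iint p\,(\partial_t-\eta_0\Delta+\nu_0)(w\overline q)-\iint wF_1\overline q .
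\]
Since $|\tau'|\le\tau^2/s_0$,
\[
|(\partial_t-\eta_0\Delta+\nu_0)(w\overline q)|\le C\chi_\Oc\rho^2\tau^3\big(|q_t|+|\Delta q|+\tau|\nabla q|+\tau^2|q|\big).
\]
Hence $\iint w|q|^2\le CI(q)^{1/2}\big(\|\chi_\Oc\rho\tau^{7/2}p\|+\|\rho\tau^{3/2}F_1\|\big)$. Young's inequality now yields
\begin{equation}\label{eq:obs}
\|\rho\tau^{3/2}\Phi\|\le C\big(\|\rho\tau^{3/2}F\|+\|\rho\tau^{7/2}\Bf^*\Phi\|\big).
\end{equation}

\medskip\noindent\textbf{Step 2. Duality.}
Let $H$ be such that $\rho^{-1}\tau^{-3/2}H\in L^2(0,T;\Hf)$. By \eqref{eq:obs}, the linear functional
\[
(\rho\tau^{3/2}F,\rho\tau^{7/2}\Bf^*\Phi)\longmapsto\int_0^T\langle\Phi,H\rangle\,dt
\]
is well defined and bounded. Its Riesz representative gives square integrable functions $W$ and $u$ such that
\begin{equation}\label{eq:dual}
\|\rho^{-1}\tau^{-3/2}W\|+\|\rho^{-1}\tau^{-7/2}u\|\le C\|\rho^{-1}\tau^{-3/2}H\|
\end{equation}
and
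\[
\int_0^T\langle-\Phi_t-\Af^*\Phi,W\rangle\,dt=\int_0^T\langle\Phi,H+\Bf u\rangle\,dt\qquad\text{for all }\Phi\in\mathcal X^2 .
\]
The test functions with $\Phi(T)=0$ identify $W$ as the solution of $W'=\Af W+\Bf u+H$, $W(0)=0$. The other test functions then show that $W(T)=0$.

\medskip\noindent\textbf{Step 3. Choice of the source.}
Let $\theta$ be continuous, equal to $1$ for $t\le T/2-T^{3/2}$, equal to $0$ for $t\ge T/2+T^{3/2}$, and affine in between. Take $H:=-\theta'S_\Omega(\cdot)Y_0$ in Step 2. Then $Y:=\theta S_\Omega(\cdot)Y_0+W$ is the trajectory with control $u$, and it goes from $Y_0$ to $0$. By \eqref{eq:basic}, $\|S_\Omega(\cdot)Y_0\|\le C\|Y_0\|_{-1}$.

On the support of $\theta'$, we have $\tau\le\tau_*/(1-4T)\le\tau_*+C$. Since $e^{\tau_*g_*}=\Gamma$, the right hand side of \eqref{eq:dual} is at most
\[
C\,\Gamma\,\tau_*^{-3/2}T^{-3/2}\|Y_0\|_{-1}.
\]
For small $T_0$, the functions $e^{\tau g}\tau^{-3/2}$ and $e^{\tau g}\tau^{-7/2}$ are increasing in $\tau\ge\tau_*$, and both are at least $\tau_*^{-3/2}$. On $\Sigma_T$ we have $g\ge g_*-CT$, so that
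\[
\rho^{-1}\tau^{-3/2}\ge e^{\tau_*(g_*-CT)}\tau_*^{-3/2}\ge c\,\Gamma\,\tau_*^{-3/2}\qquad\text{on }\Sigma_T\times(0,T).
\]
Insert these lower bounds into \eqref{eq:dual} to conclude the proof.
\end{proof}

\subsection{The Riccati feedback on the nominal domain}
From now on, let $\omega$, $\eps$, $T$ and $\Qf$ be as in Theorem \ref{th:robust}. For large $\omega_0$, \eqref{eq:T} gives
\begin{equation}\label{eq:param}
\omega^{-1}\le T\le\omega^{-1/2}\le\min\{T_0,r_0\},\qquad6\eps\le T,\qquad e^{2\omega T}\le\eps^{-1/16}.
\end{equation}
Consider the problem of minimizing $\int_0^\infty(\|\Qf^{1/2}Y\|^2+\|u\|^2)\,dt$ subject to $Y'=(\Af+2\omega\If)Y+\Bf u$ and $Y(0)=Y_0$. The pair from Proposition \ref{pr:layer}, multiplied by $e^{2\omega t}$ and extended by zero, has finite cost. Since $\Qf\ge\If$, the linear quadratic theory \cite[Part V, Chapter 1]{BDDM} gives the following facts. Equation \eqref{eq:ARE} has a unique solution $\Pf$, which is Theorem \ref{th:robust}(a). With $\Kf=-\Bf^*\Pf$, the operator $\Af+2\omega\If+\Bf\Kf$ is exponentially stable and generates the optimal trajectories. The optimal cost is $\langle\Pf Y_0,Y_0\rangle$. Therefore
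\begin{equation}\label{eq:P}
\langle\Pf Y_0,Y_0\rangle\le C\Gamma^2\Lambda^2\|Y_0\|_{-1}^2,\qquad\text{where }\Lambda:=e^{2\omega T}T^{-3/2}\ge1 .
\end{equation}

\begin{Lemma}[closed loop estimates]\label{lem:cl}
Let $\Re s\ge-\omega$ and $\mathcal R(s):=(s-\Af-\Bf\Kf)^{-1}$. For $F\in\Hf$, $v\in\Uf$ and $Z\in H^1_0(\Omega)^2$,
\begin{itemize}
\item[(a)] $\|\Qf^{1/2}\mathcal R(s)F\|\le C\Gamma\Lambda\|F\|$,
\item[(b)] $\|\Qf^{1/2}\mathcal R(s)\Bf v\|\le\|v\|$,
\item[(c)] $\|\Kf Z\|^2\le C\Gamma^2\Lambda^2\big(\|\nabla Z\|+\omega\|Z\|\big)\|Z\|$.
\end{itemize}
\end{Lemma}

\begin{proof}
(a) We have $\mathcal R(s)F=\int_0^\infty e^{-(s+2\omega)t}Y(t)\,dt$, where $Y$ is the optimal trajectory starting from $F$. Apply the Cauchy--Schwarz inequality and \eqref{eq:P}.

(b) This is a form of Kalman's inequality \cite{Kal}. For $Z\in D(\Af)$, equation \eqref{eq:ARE} reads
\begin{equation}\label{eq:ric}
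\|\Kf Z\|^2=2\Re\langle\Pf(\Af+2\omega\If)Z,Z\rangle+\|\Qf^{1/2}Z\|^2 .
\end{equation}
If $Z=\mathcal R(s)\Bf v$, then $(\Af+2\omega\If)Z=(s+2\omega)Z-\Bf(\Kf Z+v)$. Hence
\[
\|\Qf^{1/2}Z\|^2=-2\Re(s+2\omega)\langle\Pf Z,Z\rangle-\|\Kf Z\|^2-2\Re\langle v,\Kf Z\rangle\le\|v\|^2 .
\]

(c) For $Z\in D(\Af)$, apply the Cauchy--Schwarz inequality for the form $\langle\Pf\cdot,\cdot\rangle$ in \eqref{eq:ric}. Then use \eqref{eq:P} and $\|(\Af+2\omega\If)Z\|_{-1}\le C(\|\nabla Z\|+\omega\|Z\|)$. The general case follows by density.
\end{proof}

\subsection{Proof of Theorem \ref{th:robust}(b)}
Let $G\in\Dc_\eps$ and $\Re s\ge-\omega$. Set $\wh\omega:=\omega+c_0+1$ and $\xi:=s+\wh\omega$. On $H^1_0(\Omega)^2$, define
\[
\mathfrak a(Y,\Phi):=\langle\Df\nabla Y,\nabla\Phi\rangle+\langle(\xi-\Cf)Y,\Phi\rangle,\qquad
\tn{\Phi}^2:=\|\nabla\Phi\|^2+|\xi|\|\Phi\|^2 .
\]
Since $\Re\xi\ge c_0+1$, taking real and imaginary parts gives, uniformly in $s$,
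\begin{equation}\label{eq:coer}
|\mathfrak a(\Phi,\Phi)|\ge c\tn{\Phi}^2,\qquad|\mathfrak a(Y,\Phi)|\le C\tn{Y}\,\tn{\Phi}.
\end{equation}
We also use two inequalities that follow by integration along the normals to $\partial\Omega$. For $0<r\le r_0$,
\begin{equation}\label{eq:thin}
\|\phi\|_{\Sigma_r}\le Cr\|\nabla\phi\|_{\Sigma_r}\ \text{ if }\phi\in H^1_0(\Omega),\qquad
\|\phi\|_{\Sigma_r}\le Cr^{1/2}\|\phi\|_{H^1(\Omega)}\ \text{ if }\phi\in H^1(\Omega).
\end{equation}

Let $Y\in D(\Af_G)$ and $F:=(s-\Af_{G,\Kf})Y$, both extended by zero. Then $Y\in H^1_0(\Omega)^2$, and the residual
\[
\ell(\Phi):=\mathfrak a(Y,\Phi)-\langle F+\wh\omega Y+\Bf\Kf Y,\Phi\rangle,\qquad\Phi\in H^1_0(\Omega)^2,
\]
vanishes on $H^1_0(G)^2$. Set
\[
\Nc:=\omega\|Y\|_{\Sigma_T}+\|F\| .
\]

\medskip\noindent\textbf{Step 1. The residual only involves the boundary layer.}
Let $\vartheta_1$ and $\vartheta_2$ be Lipschitz cut-off functions with values in $[0,1]$, such that
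\begin{align*}
&\vartheta_1=1\text{ on }\Sigma_{T/2},&&\vartheta_1=0\text{ on }\Omega_T,&&|\nabla\vartheta_1|\le2/T,\\
&\vartheta_2=1\text{ on }\Sigma_{2\eps},&&\vartheta_2=0\text{ on }\Omega_{3\eps},&&|\nabla\vartheta_2|\le1/\eps .
\end{align*}
Both vanish on $\Oc$. Hence $\ell(\vartheta_1^2Y)=0$ gives $|\mathfrak a(Y,\vartheta_1^2Y)|\le C\Nc^2$. The product rule gives
\[
|\mathfrak a(\vartheta_1Y,\vartheta_1Y)-\mathfrak a(Y,\vartheta_1^2Y)|\le C\|Y\nabla\vartheta_1\|\big(\|\nabla(\vartheta_1Y)\|+\|Y\nabla\vartheta_1\|\big),
\]
and $\|Y\nabla\vartheta_1\|\le2\Nc$ by \eqref{eq:param}. So \eqref{eq:coer} yields $\tn{\vartheta_1Y}\le C\Nc$.

For any $\Phi\in H^1_0(\Omega)^2$, the function $(1-\vartheta_2)\Phi$ has compact support in $\Omega_\eps\subset G$. Also, $\vartheta_1=1$ on $\Sigma_{3\eps}$. Therefore
\[
\ell(\Phi)=\ell(\vartheta_2\Phi)=\mathfrak a(\vartheta_1Y,\vartheta_2\Phi)-\langle F+\wh\omega Y,\vartheta_2\Phi\rangle .
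\]
With the first inequality in \eqref{eq:thin}, we obtain
\begin{equation}\label{eq:ell}
|\ell(\Phi)|\le C\Nc\,\tn{\vartheta_2\Phi}\le C\Nc\big(\|\nabla\Phi\|_{\Sigma_{3\eps}}+|\xi|^{1/2}\|\Phi\|_{\Sigma_{3\eps}}\big).
\end{equation}

\medskip\noindent\textbf{Step 2. A corrector.}
By the Lax--Milgram theorem, there is $Z\in H^1_0(\Omega)^2$ with $\mathfrak a(Z,\Phi)=\ell(\Phi)$ for all $\Phi\in H^1_0(\Omega)^2$. The choice $\Phi=Z$ in \eqref{eq:ell} gives $\tn{Z}\le C\Nc$.

For a duality argument, choose $\Phi=(\overline\xi-\Af^*)^{-1}Z$, so that $\ell(\Phi)=\|Z\|^2$. By \eqref{eq:coer} and elliptic regularity in $\Omega$,
\[
|\xi|\|\Phi\|+|\xi|^{1/2}\|\Phi\|_{H^1(\Omega)}+\|\Phi\|_{H^2(\Omega)}\le C\|Z\|.
\]
Now \eqref{eq:ell} and the second inequality in \eqref{eq:thin} give $\|Z\|^2\le C\eps^{1/2}\Nc\|Z\|$. Thus
\begin{equation}\label{eq:Z}
\|\nabla Z\|\le C\Nc,\qquad\|Z\|\le C\eps^{1/2}\Nc .
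\end{equation}

\medskip\noindent\textbf{Step 3. Resolvent estimate.}
The definition of $Z$ shows that $Y-Z\in D(\Af)$ and $(\xi-\Af)(Y-Z)=F+\wh\omega Y+\Bf\Kf Y$. Equivalently,
\[
Y=Z+\mathcal R(s)(F+\wh\omega Z)+\mathcal R(s)\Bf\Kf Z .
\]
Apply the three parts of Lemma \ref{lem:cl}. Then use \eqref{eq:Z} and $\omega\eps^{1/2}\le\eps^{1/4}\le1$ to obtain
\[
\|\Qf^{1/2}Y\|\le C\Gamma\Lambda\big(\|F\|+\omega\|Z\|\big)+\|\Kf Z\|\le C\Gamma\Lambda\big(\|F\|+\eps^{1/4}\Nc\big).
\]
On the other hand, the definition of $\Qf$ gives $\Nc\le\omega\Gamma^{-1}\|\Qf^{1/2}Y\|+\|F\|$. When this is inserted, the factor $\Gamma$ cancels in the coefficient of $\|\Qf^{1/2}Y\|$. By \eqref{eq:param}, this coefficient is at most
\[
C\Lambda\omega\eps^{1/4}\le C\omega^{5/2}\eps^{3/16}\le C\omega^{-1/2}\le\tfrac12 .
\]
It follows that $\|Y\|\le\|\Qf^{1/2}Y\|\le C\Gamma\Lambda\|F\|$. Since $\Af_{G,\Kf}$ has compact resolvent, $s$ belongs to its resolvent set. As $\omega\le T^{-2}$, we have $\Gamma\Lambda\le e^{C/T}$. With \eqref{eq:P}, we conclude that
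\begin{equation}\label{eq:final}
\wh\omega+\|\Kf\|+\sup_{\Re s\ge-\omega}\|(s-\Af_{G,\Kf})^{-1}\|\le e^{C_4/T}.
\end{equation}

\medskip\noindent\textbf{Step 4. Semigroup estimate.}
Let now $Y(t):=e^{t\Af_{G,\Kf}}Y_0$ with $Y_0\in\Hf_G$. Its Laplace transform is
\[
\big(\If+(s-\Af_{G,\Kf})^{-1}(\wh\omega\If+\Bf\Kf)\big)R_G(s+\wh\omega)Y_0 .
\]
The first factor is holomorphic and bounded by $e^{C/T}$ in $\Re s>-\omega$. The second is the transform of $e^{-\wh\omega t}S_G(t)Y_0$, whose norm is at most $e^{-(\omega+1)t}\|Y_0\|$. The Paley--Wiener and Plancherel theorems give
\[
\int_0^\infty e^{2\omega t}\|Y(t)\|^2\,dt\le e^{C/T}\|Y_0\|^2 .
\]
Integrate the energy inequality
\begin{equation}\label{eq:energy}
\frac d{dt}\big(e^{2\omega t}\|Y\|^2\big)\le2(\wh\omega+\|\Kf\|)\,e^{2\omega t}\|Y\|^2
\end{equation}
to obtain $\|Y(t)\|\le e^{C/T}e^{-\omega t}\|Y_0\|$.

Finally, let $\|\Kf'-\Kf\|\le\frac12e^{-C_4/T}$. A Neumann series gives \eqref{eq:final} for $\Kf'$, with a larger constant, and Step 4 uses nothing else. This completes the proof.\qed

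\begin{Remark}[the unweighted Riccati feedback]
The Riccati equation of \cite{AMNR} has weight $\If$ and shift $\omega$. Proposition \ref{pr:layer} with $T=\omega^{-1/2}$ bounds its solution by $e^{C\sqrt\omega}$. This also bounds $\int_0^\infty e^{2\omega t}\|Y\|^2dt$ along closed loop trajectories with $\|Y(0)\|=1$. By \eqref{eq:energy}, the resulting feedback has rate $\omega$ and cost $e^{C\sqrt\omega}$ on $\Omega$. So Theorems \ref{th:rigid}(b) and \ref{th:mesh}(b) apply to it.
\end{Remark}

\section{Cost estimates}\label{sec:cost}

\begin{proof}[Proof of Theorem \ref{th:law}]
The upper bound is Theorem \ref{th:robust}, since $1/T=\max\{\sqrt\omega,32\omega/\log(1/\eps)\}$.

For the lower bound, let $\Kf$ have rate $\omega$ and cost $e^M$ on both $\Omega$ and $\Omega_\eps$. Lemma \ref{lem:sqrt} gives $M\ge c\sqrt\omega$, so $M':=\max\{M,\sqrt\omega\}\le CM$. It remains to show that $M'\ge c\omega/\log(1/\eps)$, and we may assume that $M'\le\omega$.

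Neither closed loop operator has an eigenvalue with real part greater than $-\omega$. Hence Theorem \ref{th:rigid}(b), with $\delta=|\Sigma_\eps|\ge c\eps$, forces
\[
\omega<C_1M'\log(M'+1/\delta)\le CM'\log(1/\eps).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:mesh}]
We first show that
\begin{equation}\label{eq:cap}
|\Omega\setminus\Omega_h|\ge ch^{4n}.
\end{equation}
A ball of radius $r$ meets $\partial\Omega$ in a set of surface measure at most $Cr^{n-1}$. Take $r=ch^2$ with small $c$. Since $2(n-1)\ge n$, the balls of radius $r$ centred at the vertices of $\Omega_h$ do not cover $\partial\Omega$. Let $x_0\in\partial\Omega$ lie outside all of them, and let $\mathbf n$ be the outer normal at $x_0$.

Uniform convexity gives $(x_0-x)\cdot\mathbf n\ge c|x_0-x|^2$ for all $x\in\overline\Omega$. So all the vertices, and hence $\Omega_h$, lie in the half-space $(x_0-x)\cdot\mathbf n\ge cr^2$. The ball of radius $cr^2$ centred at $x_0$ therefore misses $\Omega_h$. A fixed fraction of this ball lies in $\Omega$, which proves \eqref{eq:cap}.

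(a) Set $\eps:=C_0h^2$. Then $\eps\le\omega^{-16}$, both domains belong to $\Dc_\eps$, and $\log(1/\eps)$ is comparable to $\log(1/h)$. The upper bound follows from Theorem \ref{th:robust}. For the lower bound, repeat the proof of Theorem \ref{th:law} with $\Omega_h$ in place of $\Omega_\eps$, and use \eqref{eq:cap} to bound $\delta$ from below.

(b) Apply Theorem \ref{th:rigid}(b) with $G=\Omega_h$ and $M=L\sqrt\omega$. Since $\omega\le1/h$, estimate \eqref{eq:cap} gives $\omega_1\le C_L\sqrt\omega\log(1/h)$. This is at most $\omega/2$ when $\omega\ge4C_L^2\log^2(1/h)$.
\end{proof}

\end{document}
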